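# Likelihood Ratios and the Minimal Penalty for Poisson Graphs with Coefficients of Both Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear Poisson directed acyclic graphs describe directional relations among counts, and they allow positive as well as negative effects. However, their likelihood theory rests on moment or design conditions that two consecutive positive edges can already destroy. In this article we ask how large the likelihood ratio can be under a true null hypothesis, when the graph and its coefficients are fixed and no such condition is imposed. For almost all coefficients, $d$ false edges into a node raise the log-likelihood by at most $\lfloor d/2\rfloor\log n+O_P(1)$, however many true parents the node has. The bound is attained to first order on a set of coefficients of positive measure, where the chi-square test of two edges has asymptotic size one. A refinement of the bound shows that BIC selects the true graph for almost all coefficients, and no smaller multiple of its penalty has this property. The exceptional coefficients cannot be ignored: a single false edge can gain a multiple of $p\log n$ in a graph with $p$ nodes. The smallest penalty per edge that is consistent for every graph is therefore of order $p\log n$.

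**Keywords:** Poisson directed acyclic graph, Likelihood ratio test, Infinite Fisher information, Bayesian information criterion.

## 1 Introduction

Directed acyclic graphs (DAGs) with Poisson conditional distributions are a basic model for multivariate counts. The undirected auto-Poisson model of Besag (1974) exists only for nonpositive interactions, whereas a Poisson DAG is a proper distribution for coefficients of any sign. In this paper we study what this freedom does to likelihood inference.

Park and Raskutti (2015) proved identifiability of Poisson DAGs through overdispersion, and Park and Park (2019) gave a high-dimensional learning algorithm for the log-linear model. Li, Shen and Pan (2020) introduced constrained likelihood ratio tests of linkages and pathways for Gaussian DAGs. Chen, Liu and Wang (2025) carried these tests over to Poisson DAGs and obtained chi-square limits. They assume bounded eigenvalues of the normalized Gram matrix, and all edges in their simulations have negative coefficients.

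With positive coefficients that assumption is a real restriction. In a chain $X_1\to X_2\to X_3$ with $\beta_{12},\beta_{23}>0$, however small,
$$\mathbb E X_3=e^{\beta_{03}}\,\mathbb E\exp\{(e^{\beta_{23}}-1)e^{\beta_{02}+\beta_{12}X_1}\}=\infty .$$
The same difficulty arises in graph selection. The usual consistency argument for BIC (Schwarz, 1978; Haughton, 1988) uses that superfluous parameters gain only $O_P(1)$, in which case every diverging sublinear penalty works. Gao, Cai and Hara (2026) follow this route for count DAGs built from thinning, in a setting where all moments are finite.

The closest work without regularity conditions is by Chardon, Pathak and Zhivotovskiy (2026). They show that the worst-case log-likelihood ratio in logistic regression of dimension $d\ge3$ has order $d\log(en/d)$, up to universal constants. Their lower bound combines rare responses with a Vandermonde design, and our examples use the same idea of isolating a few rare responses. Their least favorable distribution changes with $n$, and their bounds count all parameters, including nuisance ones. Results of that kind do not decide whether a test or a selection rule fails for any one fixed distribution.

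In this work the distribution is fixed, and we obtain three results.

1. For almost all coefficients, the growth of the likelihood ratio is bounded in terms of the tested edges alone. The remainder is precise enough to show that BIC is consistent.
2. A graph with seven nodes attains the bound, so the constant of BIC cannot be lowered.
3. For exceptional coefficients the nuisance edges do contribute, and no fixed multiple of BIC is consistent for all graphs.

Section 2 describes the model. Section 3 treats linkages and pathways, and Section 4 treats graph selection. Section 5 gives the two extremal examples. Proofs are collected in the Appendix.

## 2 Poisson Directed Acyclic Graph

Let $V_j$ be the parent set of node $j$ in a DAG on $\{1,\dots,p\}$. The distribution $P_\beta$ is the product of the conditional laws
$$X_j\mid X_{V_j}\sim\text{Poisson}(\lambda_j),\qquad \log\lambda_j=\beta_{0j}+\sum_{i\in V_j}\beta_{ij}X_i .$$
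We observe $n$ independent copies $(X_{h1},\dots,X_{hp})$ from $P_{\beta^0}$ and write $\lambda_{hj}$ for their true conditional means. The set of edges with nonzero true coefficient is $E^0$. Throughout, $p$ and $\beta^0$ are fixed, and "whp" means with probability tending to one as $n\to\infty$.

Let $l(\beta)$ be the log-likelihood. For an acyclic edge set $E$, let $l(E)$ be its supremum over all $\beta$ whose edges lie in $E$.

**Theorem 2.1 (Separation without moments).** *For every $\beta^0$ there is $c>0$ such that, whp, $l(E)\le l(\beta^0)-cn$ for every acyclic $E\not\supseteq E^0$.*

**Remark 2.1.** The proof is a Wald-type argument in which Pearson's statistic serves as an integrable envelope. By this theorem, only supergraphs of the true graph need further study.

## 3 Likelihood Ratios for Linkages and Pathways

### 3.1 Test of Graph Linkages

Let $F$ be a set of edges, disjoint from $E^0$, such that $E^0\cup F$ is acyclic. Then $H_0:\beta_F=0$ is true, and we study
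$$lr=l(E^0\cup F)-l(E^0).$$
This is the oracle statistic of Chen, Liu and Wang (2025). By Theorem 2.1 it agrees whp with their constrained statistic, taken with exact indicator constraints and at most $\kappa=|E^0|$ edges outside $F$.

Let $d_j$ be the number of edges of $F$ that point into $j$. With an empty maximum equal to zero, put
$$N_j=\max_{i\in V_j}X_i,\qquad M_j=\max_{h:\,X_{hj}>0}\log^+(1/\lambda_{hj}).$$

**Assumption 3.1 (Little cancellation at node $j$).** $\ \mathbb E[\lambda_jN_j^2;\ \lambda_j\le N_j]<\infty$.

The assumption says that large parents rarely cancel to give a moderate mean. It allows infinite Fisher information and puts no condition on the tested variables.

**Theorem 3.1 (The assumption is generic).** *Assumption 3.1 holds at every node whose incoming coefficients have a common sign. On any given DAG, it holds at all nodes for Lebesgue almost every $\beta^0$.*

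**Theorem 3.2 (Growth of $lr$ under $H_0$).** *For every $\beta^0$ and $j$, $\log n-M_j\to\infty$ in probability. Moreover:*

*(i) If Assumption 3.1 holds at each node with $d_j>0$, then*
$$lr\le\sum_j\lfloor d_j/2\rfloor M_j+O_P(1).$$

*(ii) Without any assumption, $lr\le\frac p2\sum_{j:d_j>0}M_j+O_P(1)$.*

**Remark 3.1.** The idea is that $lr$ can be large only if the fit isolates positive counts whose means are tiny. Each such count gains at most about $M_j$. Isolating counts amounts to cutting them off by a halfspace, and in dimension $d_j$ this is likely to be possible for at most $\lfloor d_j/2\rfloor$ of them.

**Theorem 3.3 (The bound is attained).** *Let $d\ge2$. Example 1 of Section 5 has $d+5$ nodes, and its parameters form a set of positive Lebesgue measure. For each of these parameters, the $d$ tested edges into one node satisfy*
$$lr/\log n\to\lfloor d/2\rfloor\quad\text{in probability}.$$
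*Hence a test with any fixed critical value rejects the true null hypothesis whp.*

### 3.2 Test of a Directed Pathway

The edges of a directed pathway point into distinct nodes. Suppose that a pathway is acyclic together with $E^0$ and has a nonempty set $F$ of missing edges. The oracle pathway statistic of Chen, Liu and Wang (2025) compares the full fit with the best fit that omits one edge of the pathway. It is therefore at most $lr$, and all $d_j\le1$. Theorem 3.2(i) gives the following.

**Corollary 3.1.** *Under Assumption 3.1, and so for almost every $\beta^0$, the null statistic for a single linkage or a directed pathway is $O_P(1)$.*

The next theorem shows that the assumption cannot be dropped, even for one edge. It also shows that the factor $p$ in Theorem 3.2(ii) has the right order.

**Theorem 3.4 (One false edge at exceptional coefficients).** *Let $r\ge1$. Example 2 of Section 5 has $8r+14$ nodes and $|F|=1$, and*
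$$\limsup_{n\to\infty}P\Big(lr\ge\frac r{200}\log n\Big)>0 .$$

## 4 Penalized Graph Selection

Let $\hat E$ maximize $l(E)-a_n|E|$ over acyclic $E$, where $0\le a_n=o(n)$. BIC is the choice $a_n=\frac12\log n$. We call the penalty consistent at $\beta^0$ if $P(\hat E=E^0)\to1$.

**Theorem 4.1 (Minimal penalty).**

*(i) If $a_n\ge\frac12\log n-O(1)$, the penalty is consistent whenever Assumption 3.1 holds at all nodes. In particular, on every DAG, BIC is consistent for almost all coefficients.*

*(ii) If $\liminf a_n/\log n<\frac12$, the penalty is inconsistent on a set of coefficients of positive measure on a DAG with seven nodes.*

*(iii) Let $c_p$ be the infimum of all $c$ such that $c\log n$ is consistent for every Poisson DAG on $p$ nodes. For $p\ge22$,*
$$\frac1{200}\Big\lfloor\frac{p-14}8\Big\rfloor\le c_p\le\frac p2 .$$

**Remark 4.1.** Schwarz's constant $\frac12$ comes from a Laplace approximation. Here it is critical for a different reason: two edges are needed to isolate one observation, and that observation is worth slightly less than $\log n$.

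## 5 Examples

**Example 1 (Several linkages).** The nodes are $R_1,R_2,A,T,W_1,\dots,W_d,Y$. The intercepts are arbitrary, and the edges are as follows.

| Edge | Coefficient | Condition |
|---|---|---|
| $R_i\to A$ | $\alpha_i$ | $\alpha_1,\alpha_2>0$, $\alpha_1/\alpha_2$ irrational |
| $A\to Y$ | $-\gamma$ | $\gamma>0$ |
| $A\to T$ | $\alpha$ | $\alpha>4\gamma$ |
| $T\to W_i$ | $w_i$ | $0<w_1<\dots<w_d$ |

We test $F=\{W_i\to Y:1\le i\le d\}$.

**Example 2 (One linkage).** Let $b=100$ and $\epsilon=10^{-7}$, and let $i$ range over $-r,\dots,r$. The last column defines abbreviations, which are not nodes.

| Nodes | Conditional means | Abbreviation |
|---|---|---|
| $R,\ R_i$ | $1,\ 1$ | |
| $A,\ B_i$ | $b^R,\ b^{R_i}$ | $t=e^{\epsilon A}$ |
| $U,\ U'$ | $t^2,\ \sqrt2\,t^2$ | $S=U'-\sqrt2\,U$ |
| $H_+,\ H_-$ | $e^{S},\ e^{-S}$ | $J=R+H_++H_-+\sum_iB_i$ |
| $A',\ W$ | $b^J,\ e^{A'}$ | |
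| $Z_i,\ Z_i'$ | both $z_i=t^{80}e^{iS}b^{2B_i}$ | $D=\sum_i(Z_i-Z_i')$ |
| $G$ | $e^D$ | |
| $Y$ | $\mu=\exp(D-G-59\epsilon A')$ | |

Each log-mean is affine in earlier nodes, so this is a Poisson DAG with $8r+14$ nodes. We test $F=\{W\to Y\}$.

The true parents $Z_i$ could isolate $r$ positive values of $Y$. In the null model this is blocked by observations at which some $Z_i$ is enormous and $Y=0$. The edge $W\to Y$ removes all these obstacles at once.

## 6 Conclusion

For almost all coefficients, we have determined the largest possible first-order growth of the null likelihood ratio in a fixed Poisson DAG and shown that BIC is the minimal consistent penalty to first order. Over all coefficients the minimal penalty has order $p\log n$, and its leading constant remains open. The results are asymptotic. Example 2 in particular needs astronomically large samples, and its role is to rule out a general consistency theorem.

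## References

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36, 192–236.

Chardon, H., R. Pathak and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, S., X. Liu and S. Wang (2025). Likelihood ratio test for Poisson graph. arXiv:2506.18778.

Clarkson, K. L. and P. W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.

Gao, P., M. Cai and H. Hara (2026). Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098.

Haughton, D. (1988). On the choice of a model to fit data from an exponential family. *Ann. Statist.* 16, 342–355.

Li, C., X. Shen and W. Pan (2020). Likelihood ratio tests for a large directed acyclic graph. *J. Amer. Statist. Assoc.* 115, 1304–1319.

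Park, G. and S. Park (2019). High-dimensional Poisson structural equation model learning via $\ell_1$-regularized regression. *J. Mach. Learn. Res.* 20, 1–41.

Park, G. and G. Raskutti (2015). Learning large-scale Poisson DAG models based on overdispersion scoring. *Advances in Neural Information Processing Systems* 28.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* 6, 461–464.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wagner, U. and E. Welzl (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* 26, 205–219.

## Appendix

### Analytical details

The positive constants $c,C$ do not depend on $n$ and may change from line to line. For $X\sim\text{Poisson}(\lambda)$, Stirling's formula and Bernstein's inequality give
$$\max_xP(X=x)\le C\lambda^{-1/2},\qquad P\big(|X-\lambda|>\sqrt{2\lambda s}+s/3\big)\le2e^{-s}.\tag{A.1}$$
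Hence, whp, for all $h$ and $j$,
$$|X_{hj}-\lambda_{hj}|\le2\sqrt{\lambda_{hj}\log n}+\log n\le\lambda_{hj}/2+3\log n.\tag{A.2}$$
We also use
$$\sup_u\{xu-\lambda(e^u-1)\}=x\log(x/\lambda)-x+\lambda\le(x-\lambda)^2/\lambda.\tag{A.3}$$

The first lemma is a sampling form of the upper bound theorem for polytopes, in the spirit of Wagner and Welzl (2001).

**Lemma A.1.** *Let $\Pi$ be a Poisson process on $\mathbb R^m$ with finitely supported intensity $\nu$ of total mass $|\nu|$, and let $r=\lfloor m/2\rfloor$. The probability that some open halfspace $H$ has $\nu(H)\le\delta$ and $\Pi(H)>r$ is at most $C_m\delta|\nu|^r$.*

**Proof.** By the $k$-set bound of Clarkson and Shor (1989), open halfspaces cut off at most $C_ms^r$ subsets of size $r+1$ from any $s$ points in $\mathbb R^m$. The bound also covers repeated or degenerate points, because a subset that can be cut off can still be cut off after a small perturbation.

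Put $a=\delta/|\nu|$. Let $P_*$ be the probability that $r+1$ independent points with law $\nu/|\nu|$ lie in some halfspace of probability at most $a$. For small $a$, draw $s=\lfloor1/(2a)\rfloor$ points. The first $r+1$ can be cut off from the others with probability at least $P_*/2$. By symmetry this probability is at most $C_ms^r/\binom s{r+1}$. Thus $P_*\le Ca$, which is trivial when $a$ is not small.

The expected number of such ordered $(r+1)$-tuples of points of $\Pi$ is $|\nu|^{r+1}P_*\le C\delta|\nu|^r$. ∎

Now let $Y_h\sim\text{Poisson}(\mu_h)$ be independent, with $h$ in a finite set $I$ and $\mu_h>0$. For $f\in\mathbb R^I$ define
$$L(f)=\sum_h\{Y_hf_h-\mu_h(e^{f_h}-1)\},\qquad Q(f)=\sum_h\mu_h\min(f_h^2,1),$$
$$M(f)=\max_{h:Y_h>0}\big(\min\{f_h,\log(1/\mu_h)\}\big)^+ .$$
Let $\mathcal V_1\subseteq\mathcal V\subseteq\mathbb R^I$ be subspaces of dimensions at most $m$ and $k$, where $1\le m\le k$. Call $f\in\mathcal V$ *admissible* if some $g\in\mathcal V_1$ satisfies
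$$(f_h-g_h)^2\le Q(f)\quad\text{for all }h\text{ with }\mu_h\le2k^2(1+Q(f)).$$
If $\mathcal V_1=\mathcal V$, every $f$ is admissible.

**Lemma A.2.** *For each $\varepsilon>0$ there is $K$, depending only on $k$ and $\varepsilon$, such that with probability at least $1-\varepsilon$ all admissible $f$ satisfy*
$$L(f)\le\lfloor m/2\rfloor M(f)-Q(f)/8+K .$$

**Proof.** Put $r=\lfloor m/2\rfloor$. Constants in this proof depend only on $k$. Fix $q\in\{1,2,4,\dots\}$ and let $\mathcal K=\{f\in\mathcal V:Q(f)\le q\}$.

*Step 1: an exceptional set.* For $s>0$, choose a basis $g_1,g_2,\dots$ of $\mathcal V$ with maximal absolute determinant in the compact set $\mathcal K\cap[-s,s]^I$, as in Auerbach's lemma. By Cramer's rule, every $f$ in this set has coordinates in $[-1,1]$. Therefore $\min(f_h^2,1)\le k\sum_i\min(g_{ih}^2,1)$. Summing over $h$ and letting $s\to\infty$ gives
$$\sum_h\mu_h\sup_{f\in\mathcal K}\min(f_h^2,1)\le k^2q .$$
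Let $\mathcal B$ be the nonrandom set of $h$ where this supremum equals one. For $H\subseteq I$ put
$$\nu(H)=\sum_{h\in H\cap\mathcal B}\mu_h,\qquad\Pi(H)=\sum_{h\in H\cap\mathcal B}Y_h .$$
Then $\nu(I)\le k^2q$, and every $f\in\mathcal K$ has $|f_h|<1$ outside $\mathcal B$.

*Step 2: a good event.* Let $\xi$ be the norm of the projection of $((Y_h-\mu_h)/\sqrt{\mu_h})_{h\notin\mathcal B}$ onto the space $\{(\sqrt{\mu_h}f_h)_{h\notin\mathcal B}:f\in\mathcal V\}$. Then $\mathbb E\xi^2\le k$.

Let $\Delta=\sup|\Pi(f>u)-\nu(f>u)|$ over $f\in\mathcal V$ and $u\in\mathbb R$. These level sets are traces of halfspaces of $\mathbb R^k$. For $s$ independent points with a common law, the expected maximal deviation of halfspace counts is at most $C\sqrt s$ (Vershynin, 2018, Theorem 8.3.23). Conditioning on $\Pi(I)$ therefore gives $\mathbb E\Delta\le C\sqrt q$.

Put $\omega=\omega_0q^{1/4}$ with $\omega_0\ge1$, and $\delta=1/(\omega q^k)$. By Markov's inequality and Lemma A.1, the following hold outside an event of probability $C/\omega$:

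- $\xi\le\omega$ and $\Delta\le\omega\sqrt q$;
- if $f\in\mathcal V$ and $\nu(f>u)\le\delta$, then $\Pi(f>u)\le k$;
- if $g\in\mathcal V_1$ and $\nu(g>u)\le\delta$, then $\Pi(g>u)\le r$.

For large $\omega_0$, these hold for all $q$ simultaneously with probability at least $1-\varepsilon$.

*Step 3: the bound.* Let $f$ be admissible and take the least $q$ with $Q(f)\le q$, so that $q\le\max\{1,2Q(f)\}$. Write $Q=Q_{\mathcal B}+Q_{\mathcal B^c}$ for the two parts of the sum. Since $e^u-1-u\ge u^2/3$ on $[-1,1]$, the indices outside $\mathcal B$ contribute at most $\xi\sqrt q-Q_{\mathcal B^c}(f)/3$ to $L(f)$. The indices in $\mathcal B$ contribute exactly
$$\int_0^\infty\Psi(u)\,du+\int_0^\infty\{e^{-u}\nu(f<-u)-\Pi(f<-u)\}\,du,$$
where $\Psi(u)=\Pi(f>u)-e^u\nu(f>u)$.

On $[0,1]$ the two integrands sum to at most $2\Delta-\frac u2\nu(|f|>u)$, whose integral is $2\Delta-Q_{\mathcal B}(f)/4$. For $u>1$ the second integrand is at most $e^{-u}\Delta$. It remains to bound $\int_1^\infty\Psi$. Put
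$$u_0=1+\log\{(k^2q+\omega\sqrt q)/\delta\},\qquad u_1=\min\{u\ge u_0:\nu(f>u)\le\delta\}.$$
There are four ranges.

- On $[1,u_0]$ we have $\Psi\le\Delta$.
- On $[u_0,u_1)$ we have $e^u\nu(f>u)\ge\Pi(I)$, so $\Psi\le0$.
- On $[u_1,u_1+2\sqrt q]$ we have $\Psi\le k$.
- Let $u>u_1+2\sqrt q$. Every $h\in\mathcal B$ has $\mu_h\le k^2q$, so $|f-g|\le\sqrt q$ on $\mathcal B$ for some $g\in\mathcal V_1$. Within $\mathcal B$,
$$\{f>u\}\subseteq\{g>u_1+\sqrt q\}\subseteq\{f>u_1\}.$$
Hence $\Psi(u)\le\Pi(f>u)\le r$. If $\Psi(u)>0$, some $h$ has $Y_h>0$, $f_h>u$ and $e^u\mu_h<k$. This forces $u<M(f)+\log k$.

Thus $\int_1^\infty\Psi\le u_0\Delta+2k\sqrt q+r\{M(f)+\log k\}$. Altogether,
$$L(f)\le rM(f)-Q(f)/4+C\omega_0q^{3/4}\log(2\omega_0q).$$
The last term is at most $Q(f)/8+K$. ∎

### Technical proofs

**Proof of Theorem 2.1.** We first recall why $\beta$ is identifiable. As a function of $x_i$, the quantity $\log P_\beta(x)+\sum_j\log x_j!$ is affine if $i$ is a sink and strictly concave otherwise. So $P_\beta$ determines the sinks. The conditional law of a sink determines its coefficients, and we can remove it and repeat.

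Fix $E\not\supseteq E^0$. Let $\rho$ be the supremum of $\sum_x\sqrt{P_\beta(x)P_{\beta^0}(x)}$ over $\beta$ supported on $E$. Suppose $\rho=1$. Then a sequence of such $P_\beta$ converges to $P_{\beta^0}$ in total variation. The conditional probabilities of $X_j=0$, given that the $E$-parents equal zero or a unit vector, converge to limits in $(0,1)$. So the parameters converge to some $\beta$ supported on $E$ with $P_\beta=P_{\beta^0}$, a contradiction. Hence $\rho<1$.

By (A.3), for every $\beta$,
$$\log(P_\beta/P_{\beta^0})\le\Gamma:=\sum_j(X_j-\lambda_j)^2/\lambda_j,\qquad\mathbb E\Gamma=p .$$
Use this bound outside a finite set $\mathcal X$, and use $\log u\le2(\sqrt u-1)$ on $\mathcal X$. The law of large numbers gives
$$n^{-1}\{l(E)-l(\beta^0)\}\le2\{\rho-P_{\beta^0}(\mathcal X)\}+\mathbb E[\Gamma;X\notin\mathcal X]+o_P(1).$$
The constant on the right is negative for large $\mathcal X$. ∎

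**Proof of Theorem 3.1.** If the incoming coefficients are negative, $\lambda_jN_j^2$ is bounded. If they are positive, $\lambda_j\le N_j$ for only finitely many parent values. This proves the first claim.

For the second, call a family of events indexed by $t$ *negligible* if its probability is $O(t^{-K})$ for every $K$. We show that, for almost every $\beta^0$ and all $j$,
$$\{N_j\ge t,\ |\log\lambda_j|\le N_j^{1/2}\}\quad\text{is negligible.}\tag{A.4}$$
This suffices. On $\{\lambda_j\le N_j\}$, either $\lambda_jN_j^2\le1$, or else $|\log\lambda_j|\le2\log N_j$ and $\lambda_jN_j^2\le N_j^3$.

We use induction along a topological order. The claim is trivial for roots. Fix the parameters of the nodes before $j$ so that (A.4) holds for them. It is enough to treat $N_j\in[t,2t)$ for large dyadic $t$. Put $a=1/(10p^2)$. Outside a negligible event, (A.1) and the induction hypothesis show that every $i\in V_j$ satisfies:

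- $\lambda_i\le4t$ and $|X_i-\lambda_i|\le t^{2/3}$;
- either $N_i<t^a$ or $|\log\lambda_i|>t^{a/2}$.

If $N_i<t^a$, then $\lambda_i$ takes one of $O(t^{pa})$ values. Otherwise $\lambda_i\le4t$ forces $\lambda_i<1$. Hence $X_{V_j}$ is within $t^{2/3}+1$, in maximum norm, of a point $y$ in a nonrandom set of size $O(t^{1/10})$, and $\|y\|_\infty\ge t/2$. This set does not depend on $v=(\beta_{ij})_{i\in V_j}$.

For each such $y$, the $v$ in a fixed cube with $|v^Ty|\le t^{3/4}$ have measure $O(t^{-1/4})$. The series $\sum t^{1/10-1/4}$ converges over dyadic $t$. By the Borel–Cantelli lemma, for almost every $v$ and all large $t$,
$$|\log\lambda_j|\ge t^{3/4}-O(t^{2/3})>\sqrt{2t}$$
on $\{t\le N_j<2t\}$ outside the negligible event. Fubini's theorem completes the induction. ∎

**Proof of Theorem 3.2.** For fixed $s$ and $n>e^s$,
$$P(M_j>\log n-s)\le n\,\mathbb E[\lambda_j;\lambda_j<e^s/n]\le e^sP(\lambda_j<e^s/n)\to0 .$$

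Fix $j$ and let $V_j^+$ be its parent set in $E^0\cup F$. All these nodes are nondescendants of $j$. Given the nondescendants, the variables $Y_h=X_{hj}$ are independent and Poisson with means $\mu_h=\lambda_{hj}$. Put
$$f^\theta_h=\theta^T(1,X_{h,V_j^+}),\qquad\theta\in\mathbb R^k,\quad k=|V_j^+|+1\le p .$$
Let $\Lambda_j^+=\sup_\theta L(f^\theta)$. Let $\Lambda_j^0\ge0$ be the same supremum with the tested coordinates set to zero. Then
$$lr=\sum_{j:d_j>0}(\Lambda_j^+-\Lambda_j^0).$$
Lemma A.2 with $\mathcal V_1=\mathcal V=\{f^\theta\}$ proves (ii), because $M(f)\le M_j$. It also gives $Q(f^\theta)=O_P(\log n)$ uniformly on $\Theta=\{\theta:L(f^\theta)\ge0\}$.

The vector $X_{V_j^+}$ equals zero, and equals each unit vector, with positive probability. Whp these observations alone give $Q(f^\theta)\ge c_0n\min(\|\theta\|^2,1)$ for all $\theta$, with a constant $c_0>0$. Hence
$$\sup_{\theta\in\Theta}\|\theta\|^2=O_P(n^{-1}\log n).\tag{A.5}$$

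Now let Assumption 3.1 hold at $j$. Write $N_{hj}$ for the value of $N_j$ in observation $h$, and put
$$b_n=\sqrt{c_0n/p},\qquad I_0=\{h:N_{hj}>b_n,\ \mu_h\le N_{hj}\}.$$
Then
$$\mathbb E\sum_{h\in I_0}\mu_h\le\frac p{c_0}\,\mathbb E[\lambda_jN_j^2;\ \lambda_j\le N_j,\ N_j>b_n]\to0 .$$
So whp $Y_h=0$ on $I_0$, and $I_0$ contributes at most one to every $L(f)$. Delete $I_0$, and write $Q'$ for $Q$ on the remaining indices. Whp, every $\theta\in\Theta$ satisfies
$$c_0n\|\theta\|^2\le Q'(f^\theta),\qquad 2k^2\{1+Q'(f^\theta)\}\le b_n .$$
A remaining index with $\mu_h\le b_n$ has $N_{hj}\le b_n$. At such an index, the part of $f_h^\theta$ coming from the intercept and the true parents has square at most $pb_n^2\|\theta\|^2\le Q'(f^\theta)$. Thus $f^\theta$ is admissible when $\mathcal V_1$ is the span of the $d_j$ tested columns.

Apply Lemma A.2, and apply it again with no tested columns and $m=1$. This gives
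$$\Lambda_j^+\le\lfloor d_j/2\rfloor M_j+O_P(1),\qquad\Lambda_j^0=O_P(1),\tag{A.6}$$
which proves (i). ∎

**Proof of Theorem 3.3.** Let $r=\lfloor d/2\rfloor$. Node $Y$ has one true parent, so (A.6) applies. It gives the upper bound and $\Lambda_Y^0=O_P(1)$. Fix a small $\varepsilon>0$ with $(1-2\varepsilon)\alpha>4\gamma$, and put $v=(1-3\varepsilon)\log n$. It suffices to find, whp, an $f$ in the span of $W_1,\dots,W_{2r}$ with $L(f)\ge rv-o_P(1)$.

*Step 1: rare positive responses.* Since $\alpha_1/\alpha_2$ is irrational, the gaps of $\alpha_1\mathbb N+\alpha_2\mathbb N$ tend to zero. For a large integer $z$, some values of $R_1,R_2$ of size $O(\log z)$ therefore give $A$ the conditional mean $z(1+o(1))$. By Stirling's formula, $P(A=z)=e^{-o(z)}$. For $z=\lceil(1-\varepsilon)\gamma^{-1}\log n\rceil$ we obtain
$$nP(A=z,\,Y>0)=n^{\varepsilon-o(1)}\to\infty .$$
Among the observations with $Y>0$, let $h_1,\dots,h_r$ be those with the largest values of $T$, in increasing order. Call an observation *high* if $A\ge(1-2\varepsilon)\gamma^{-1}\log n$. By the last display and (A.2), whp all observations with $T\ge T_{h_1}$ are high.

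*Step 2: spacing.* By (A.1), the probability that a high observation has its $T$ within $\log^2n$ of that of another observation is at most
$$Cn^2(\log n)^2\,n^{-(1-2\varepsilon)\alpha/(2\gamma)}\to0 .$$
Order the sample by $T$. By (A.2), whp every $W_i$ and every ratio $W_{i+1}/W_i$ grows by a factor of at least $n^2$ at each step from $h_1$ onward. Also, $W_{hi}\le n^{-2}W_{h_1i}$ for all $h$ before $h_1$.

*Step 3: interpolation.* Let $\phi_1,\dots,\phi_{2r}$ be the positive multiples of $W_1,\dots,W_{2r}$ determined by
$$\phi_1(h_1)=1,\qquad\phi_{i+1}=\phi_i\ \text{ at }h_{\lfloor i/2\rfloor+1}.$$
Step 2 has three consequences.

- At $h_s$, the functions $\phi_{2s-1}$, $\phi_{2s}$ and, if $s>1$, $\phi_{2s-2}$ have a common value $\sigma_s\ge1$. All others are at most $n^{-2}\sigma_s$.
- Strictly between $h_s$ and $h_{s+1}$, or after $h_r$ if $s=r$, the function $\phi_{2s}$ exceeds every other one by a factor of at least $n^2$.
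- Before $h_1$, all $\phi_i\le n^{-2}$.

Put $f=\sum_s(c_s\phi_{2s-1}-\phi_{2s})$ and impose $f(h_s)=v$ for every $s$. After equation $s$ is divided by $\sigma_s$, the matrix of the system is the identity plus $O(n^{-2})$, and its right side is $O(\log n)$. So there is a solution with all $c_s=O(\log n)$.

Each $h_s$ is high, so $\mu_{h_s}e^v=O(n^{-\varepsilon})$, and it contributes at least $v-o(1)$ to $L(f)$. The other observations after $h_1$ have $Y=0$ and $f<0$, so their contribution is nonnegative. Those before $h_1$ have $|f|=O(n^{-2}\log n)$. They contribute $o_P(1)$, since $\sum_h(Y_h+\mu_h)=O_P(n)$. ∎

**Proof of Theorem 3.4.** In this proof $k\to\infty$ is an integer indexing the sample sizes, and $\ell=\epsilon b^k$. Constants may depend on $r$. Call an observation

- *high* if $J>k$;
- *critical* if $J=R=k$;
- *low* if $J\le k$ and $R<k$.

Let $\pi_k=P(\text{critical},Y>0)$ and take $n=\lceil1/\pi_k\rceil$.

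*Step 1: the critical observations.* Condition on all nodes except the $Z_i,Z_i',G,Y$. Then $D$ is the difference of two independent Poisson variables with mean $z=\sum_iz_i\ge1$. Hence $P(D=u)\le P(D=0)\asymp z^{-1/2}$. Also,
$$\mathbb E[e^{D-G}\mid D]=\exp\{D-(1-e^{-1})e^D\}$$
is summable over $D\in\mathbb Z$. It follows that the conditional mean of $\mu$ and the conditional probability of $Y>0$ are both of order $e^{-59\epsilon A'}z^{-1/2}$. The lower bounds come from the event $D=G=0$.

For a critical observation, $z\asymp t^{80}e^{r|S|}$. Put $w(s)=\exp(-r|s|/2-2\cosh s)$, where the second term accounts for $H_+=H_-=0$. We claim that
$$\mathbb E[w(S)\mid A]\asymp1/t .$$
For the upper bound, sum over $U'$ using (A.1). For the lower bound, $|U-t^2|\le2t$ with probability at least $3/4$, and then $U'=\lceil\sqrt2U\rceil$ has probability at least $c/t$.

Integrating over $A$ and $A'$ gives
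$$\pi_k\asymp\frac1{k!}\exp\{-b^k(2-e^{-59\epsilon}-e^{-41\epsilon})\}.$$
Thus $99\ell\le\log n\le100\ell$ for large $k$.

Let $\tilde P$ be the law under which $A\sim\text{Poisson}(b^ke^{-41\epsilon})$ and $(U,U')$ has its original law given $A$. The same calculation shows that, uniformly over events $\mathcal A$ determined by $(A,U,U')$,
$$P(\mathcal A\mid\text{critical},Y>0)\asymp n\,\mathbb E[\mu;\text{critical},\mathcal A]\asymp\tilde{\mathbb E}[t\,w(S);\mathcal A].\tag{A.7}$$

*Step 2: sizes.* Work on the event (A.2), recall that $\log n\le10^{-5}b^k$, and put $\eta=e^{-3b^k}$. Every observation has $e^{|S|}\le2J+6\log n$ and $e^D\le2G+6\log n$. The second bound gives $\mu\le8e^{-59\epsilon A'}\log n$. For large $k$ we also have the following.

- If $J\le k$, then $t\le e^{1.01\ell}$ and $e^{r|S|}b^{2B_i}=e^{o(\ell)}$. Hence $Z_i\le e^{81\ell}$, and both $|Z_i-z_i|$ and $|Z_i'-z_i|$ are at most $e^{41\ell}$. Moreover $A'\le1.01b^k$, so $\eta W\le n^{-2}$.
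- A low observation has $A\le0.016b^k$, so $Z_i\le e^{2\ell}$.
- A high observation has $A'\ge0.99b^J$ and $A\le1.01b^J$. Hence $\eta W\ge e^{b^J/2}$, $Z_i\le e^{b^J/4}$ and $\mu\le n^{-2}$. Whp all high observations have $Y=0$.
- A critical observation lies in $\mathcal T=\{e^{0.99\ell}\le t\le e^{1.01\ell},\ |U-t^2|\le t^{3/2}\}$.

On $\mathcal T$ we have $U\le e^{2.1\ell}$. Also $U$ determines $A$, because consecutive values of $t^2$ differ by the fixed factor $e^{2\epsilon}$. Integers $(u,u')\ne(0,0)$ satisfy $|u'-\sqrt2u|\ge1/(1+3|u|)$.

Put $\delta=e^{-3\ell}$. For each real $s$, the event $\mathcal T\cap\{|S-s|\le\delta\}$ therefore contains at most one value of $(A,U,U')$. Given $A$, this value has probability at most $Ct^{-2}$. By (A.7),
$$n\,\mathbb E[\mu;\text{critical},\mathcal T,|S-s|\le\delta]\le Ce^{-0.99\ell}.\tag{A.8}$$

*Step 3: an event of positive probability.* Call the critical observations with $Y>0$ *selected*. Their number converges in law to Poisson(1). Condition on their indices, and suppose there are exactly $r$. All observations remain independent. The selected ones have the conditional law in (A.7), and the others have density at most two with respect to their original law.

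Let $(S_a,t_a)$, $a=1,\dots,r$, be the selected values. Summing over $U'$ in (A.7) shows that $S_a$ is tight and that
$$P(|S_a-s|\le\rho)\le C\tilde P\{\operatorname{dist}(\sqrt2U+s,\mathbb Z)\le\rho\}.$$
Given $A$, the $j$th Fourier coefficient of $\sqrt2U$ modulo one has modulus $\exp\{-t^2(1-\cos(2\pi j\sqrt2))\}$. For $j\ne0$ this tends to zero in $\tilde P$-probability. By Weyl's criterion the right side above is at most $2C\rho+o(1)$, uniformly in $s$.

Hence, for a small fixed $\rho$, the following event $\Omega$ has probability bounded away from zero: there are exactly $r$ selected observations, and the $S_a$ are $\rho$-separated and lie in $[-1/\rho,1/\rho]$. Statements that hold whp still do so given $\Omega$.

*Step 4: the alternative gains.* On $\Omega$ put $v=0.9\ell$ and $q_a(s)=\cosh(s-S_a)-1$. Define
$$g(s)=\sum_{a=1}^r\frac v{t_a^{80}}\Big(1-\frac{2q_a(s)}{\delta^2}\Big)\prod_{a'\ne a}\frac{q_{a'}(s)}{q_{a'}(S_a)}=\sum_{i=-r}^rc_ie^{is}.$$
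Here $i$ is the integer index, so the exponentials are real. We have $g(S_a)=v\,t_a^{-80}$, and $g(s)\le0$ if $|s-S_a|\ge\delta$ for all $a$. The coefficients satisfy
$$|c_i|\le Cv\,e^{-79.2\ell+6\ell}\le e^{-73\ell}.$$
Take $f=\sum_ic_iZ_i-\eta W$. We bound the contribution of each class to $L(f)$.

High observations have $Y=0$ and $f<0$, so their contribution is nonnegative.

Over the low observations, each sum $\sum_h(Y_h-\mu_h)Z_{hi}$ has conditional variance at most $8ne^{4\ell}\log n$ and is therefore $O_P(e^{53\ell})$. These sums do not involve the $c_i$. The terms from $\eta W$ total $o_P(1)$, and $\sum_h\mu_hf_h^2\le Cne^{-142\ell}\log n\to0$. So the low observations contribute $o_P(1)$.

For critical observations, $f=t^{80}g(S)+o(1)$ uniformly. Each selected one has $f=v+o(1)$ and $\mu e^f=o(1)$, so it contributes at least $v-o(1)$.

The other critical observations have $Y=0$, and their total mean is $O_P(1)$ by (A.7). Those farther than $\delta$ from every $S_a$ have $f\le o(1)$. The rest share $(A,U,U')$ with a selected observation, so they have $f=v+o(1)$. By (A.8) their total mean is $O_P(e^{-0.99\ell})=o_P(e^{-v})$. Together the unselected critical observations contribute at least $-o_P(1)$.

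Therefore, on $\Omega$,
$$\Lambda_Y^+\ge0.9\,r\ell-o_P(1)\ge0.009\,r\log n-o_P(1).\tag{A.9}$$

*Step 5: the null does not gain.* Consider any perturbation $\theta$ in the null model with $L(f^\theta)\ge0$. Let $\theta_i,\theta_i'$ be its coefficients on $Z_i,Z_i'$. The bounds below hold whp for all such $\theta$ at once. By (A.5), $\|\theta\|\le e^{-49\ell}$.

Fix $i$. The event
$$R=A=U=U'=H_+=H_-=0,\quad R_i=k,\quad B_{i'}=0\ (i'\ne i),\quad D\le0$$
has probability at least $c/k!=n^{-o(1)}$, so whp it occurs in the sample. Such an observation has $J=B_i\ge0.99b^k$. It is therefore high and has $Y=0$.

Put $y=b^{B_i}\ge n^2$. At this observation, (A.2) gives $Z_i\ge y^2/3$. It also shows that $Z_i-Z_i'$ and all the other parents of $Y$ are $O(y\log n)$. Thus
$$\log\mu+f^\theta=(\theta_i+\theta_i')Z_i+O(y\log n).$$
On the other hand, $L(f^\theta)\ge0$ and (A.3) give
$$\mu e^{f^\theta}\le\mu+\sum_h(Y_h-\mu_h)^2/\mu_h\le n^2 .$$
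It follows that $\theta_i+\theta_i'\le C(\log n)/y\le1/n$, for every $i$.

Now take any observation with $Y>0$. It has $J\le k$. It also has $\mu\ge1/n$ by the first assertion of Theorem 3.2, so $G\le D+\log n$. By Step 2, $A'$, $G$ and all $Z_i-Z_i'$ are $O(e^{41\ell})$. Hence
$$f^\theta\le\sum_i(\theta_i+\theta_i')Z_i+Ce^{-8\ell}\le Ce^{-18\ell}+Ce^{-8\ell}\le1 .$$
So $M(f^\theta)\le1$, and Lemma A.2 with $\mathcal V_1=\mathcal V$ gives $\Lambda_Y^0=O_P(1)$. Together with (A.9), this proves the theorem. ∎

**Proof of Theorem 4.1.** Since $a_n=o(n)$, Theorem 2.1 shows that $\hat E\supseteq E^0$ whp. There are finitely many supergraphs $E^0\cup F$.

For (i), Theorem 3.2(i) gives, for every nonempty $F$,
$$lr-a_n|F|\le\sum_j\frac{d_j}2(M_j-\log n)+O_P(1)\to-\infty\quad\text{in probability}.$$
The statement about almost all coefficients follows from Theorem 3.1.

For (ii), take Example 1 with $d=2$. Then $lr/\log n\to1$, so along a subsequence $lr>2a_n$ whp.

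For (iii), the upper bound follows as in (i) from Theorem 3.2(ii). For the lower bound, take Example 2 with $r=\lfloor(p-14)/8\rfloor$ and add isolated nodes. If $c<r/200$, Theorem 3.4 shows that $E^0\cup F$ scores higher than $E^0$ with probability that does not tend to zero. ∎
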